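# How Many Metrics Does Decision-Aligned Evaluation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior-weighted utility (PWU) metric ranks probabilistic models by their average value under a prior on decision tasks. An average hides the tasks on which the winner loses, so benchmarks are advised to report several such metrics. We determine how many. We require that a model winning on all reported metrics has mean downstream shortfall at most $\varepsilon$. For calibrated models with $K\ge5$ classes and tasks with any number of actions, $O(K\varepsilon^{-2(K-1)/(K+2)})$ tasks drawn at random from the prior suffice. No continuous metrics do better: the exponent is optimal for each such $K$, and the whole bound is optimal up to an absolute constant once $K\gtrsim\log(1/\varepsilon)$. Without calibration, the answer for $m\ge\varepsilon^{-5}$ actions and $K\ge3$ is $\Theta(K\log m/\varepsilon^2)$. For monotone metrics and many classes, tolerating a prior misspecified by a factor $\Gamma$ multiplies the number by $\Gamma$, up to logarithms. Without a prior, the number is doubly exponential in $K$.

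## 1 Introduction

Benchmarks for uncertainty quantification (UQ) serve users whose decision problems are unknown to the benchmark's designer. Schneider et al. [1] propose to place a prior on these problems and report expected utility. They name two limitations: one PWU metric cannot represent all users, and the prior may be wrong. Their remedy for the first is to report a variety of PWU metrics. For the second they give empirical evidence of robustness.

This leaves open how large the variety must be, how to choose it, and whether other kinds of metrics would be more economical. **We show that, in most regimes, tasks drawn at random from the prior form a benchmark of optimal size, and we compute that size.** Our contributions are as follows:

1. We extend decision-alignment to *panels* of metrics. For every bounded decision family, we show that sampled PWU panels match any polynomial rate slower than $1/N$ that arbitrary continuous metrics achieve (Section 3).
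2. We determine the optimal panel size in classification, with and without calibration (Section 4.1).
3. We determine the cost of prior misspecification up to logarithms, and show that the prior reduces the size from doubly exponential to linear in $K$ (Section 4.2).

**Table 1:** Metrics needed under the worst prior $\pi$. Lower bounds cover all continuous metrics (rows 1–3) or all continuous monotone metrics (rows 4–5). PWU metrics attain all upper bounds.

| Setting | Users protected | Number of metrics |
|---|---|---|
| Calibrated, fixed $K=2$ or $K\ge5$ | prior $\pi$ | $\Theta_K(\varepsilon^{-2(K-1)/(K+2)})$ |
| Calibrated, $K\gtrsim\log(1/\varepsilon)$ | prior $\pi$ | $\Theta(K/\varepsilon^2)$ |
| Arbitrary models, $K\ge3$, $m\ge\varepsilon^{-5}$ actions | prior $\pi$ | $\Theta(K\log m/\varepsilon^2)$ |
| Calibrated, $K\gtrsim\log(1/\varepsilon)$, $\Gamma\le\exp(e^{cK})$ | all priors $\pi'\le\Gamma\pi$ | $\Gamma K/\varepsilon^2$, up to $\log^2(2\Gamma)$ |
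| Calibrated, fixed small $\varepsilon$ | every single task | $\exp\exp\Theta(K)$ |

## 2 Related work

Appendix A states what our results do not cover.

**Decision-based evaluation.** Blackwell [2] compares information sources across all decision problems. For binary outcomes, threshold decisions suffice [3, 4]. For $K\ge4$, no smooth finite-dimensional family generates all proper scoring rules [5]. These are statements about exact dominance or exact representation. Allouah and Duchi [6] study test-set reuse for a given list of criteria. We know of no earlier bounds on how long the list must be.

**Random versus designed measurements.** Kulkarni et al. [7] showed that arbitrary binary queries offer little advantage over random examples in distribution-free learning. Theorem 3.4 is in that spirit, and its tools are known. They are double sampling with margins, the disambiguation method of Alon et al. [8], and Borsuk–Ulam arguments for widths [9] and Kneser graphs [10]. Our upper bounds of order $\varepsilon^{-2}$ are of standard uniform-convergence type. The matching lower bounds, the faster rate for fixed $K$, and the cost of misspecification need the structure of decision problems.

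**Zonoids and miscalibration.** The exponent $2(K-1)/(K+2)$ also governs the approximation of zonoids [11, 12, 13], which correspond to mixtures of two-action tasks. We adopt partial coloring from that literature, and obtain the same exponent for *any* number of actions. Our uncalibrated lower bound uses a mechanism also found in [14, 15]: with three or more classes, subgradients along a face of the simplex can encode arbitrary bits.

## 3 Decision-alignment of metric panels

Throughout, $c$ and $C$ denote positive absolute constants that may change between lines.

### 3.1 Panels

We identify a *model* with the distribution $P$ of its prediction–label pair $(\boldsymbol f,\boldsymbol y)$. The model class $\mathcal C$ is convex, so one may randomize between models. A decision family $\{U_\theta\}_{\theta\in\Theta}$ has utilities in $[0,1]$, and we write $V_\theta(P)=\mathbb E_P\,U_\theta$. A *prior* is a probability measure $\pi$ on $\Theta$. Its PWU metric is
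$$M_\pi(P)=-\int V_\theta(P)\,\pi(\mathrm d\theta).$$
We take $\Theta$ and $\mathcal C$ to be standard Borel and $V$ to be jointly measurable. Events that quantify over models are then universally measurable.

A *metric* is any map $M:\mathcal C\to\mathbb R$, with smaller values preferred. Infinite values can be removed by composing with $\arctan$. We assume only *continuity*: for any $P_1,\dots,P_k\in\mathcal C$, the map $w\mapsto M(\sum_i w_iP_i)$ is continuous on strictly positive probability vectors. Average losses, binned calibration errors and the AUROC all qualify.

**Definition 3.1 (Panel alignment).** The *shortfall* of $P$ against $Q$ is
$$S_\pi(P,Q)=\int\bigl(V_\theta(Q)-V_\theta(P)\bigr)_+\,\pi(\mathrm d\theta).$$
A panel $M_1,\dots,M_N$ is *$\varepsilon$-aligned under $\pi$* if, for all $P,Q\in\mathcal C$,
$$M_j(P)\le M_j(Q)\ \text{ for all } j\quad\Longrightarrow\quad S_\pi(P,Q)\le\varepsilon .$$
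It is *$(\varepsilon,\Gamma)$-aligned* if it is $\varepsilon$-aligned under every prior $\pi'\le\Gamma\pi$. We write $\varepsilon_N^*$ for the infimum of all $\varepsilon$ such that every prior has an $\varepsilon$-aligned panel of $N$ metrics.

**Remark 3.2 (On the shortfall).** The inequality $M_\pi(P)\le M_\pi(Q)$ says only that gains offset losses. The shortfall gives no credit for gains. It equals the supremum of $M_\nu(P)-M_\nu(Q)$ over all measures $0\le\nu\le\pi$. An aligned panel therefore preserves order, up to $\varepsilon$, for every subpopulation of users at once.

**Remark 3.3 (On the quantifiers).** The panel may depend on the prior, but not on the models. This reflects public benchmarks, against which later models are developed.

### 3.2 Sampled PWU panels

The *sampled panel* draws $\theta_1,\dots,\theta_N$ independently from $\pi$ and reports the Dirac PWU metrics $-V_{\theta_j}$. Let $\hat\pi$ be the empirical distribution of these tasks, and put $\ell_n=\log^2(2eN/n)$.

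**Theorem 3.4 (Sampled panels compete with all metrics).** *Fix a prior $\pi$ and $\beta\in(0,1)$. With probability at least $1-\beta$, all $P,Q\in\mathcal C$ satisfy*
$$S_\pi(P,Q)\le32\,S_{\hat\pi}(P,Q)+\Delta,\qquad S_{\hat\pi}(P,Q)\le32\,S_\pi(P,Q)+\Delta,$$
*where*
$$\Delta=\frac CN\Bigl(\sum_{k=0}^{N-1}\varepsilon_k^*\,\ell_{k+1}+\log\frac2\beta\Bigr).$$

In particular, the sampled panel is $\Delta$-aligned. If $\varepsilon_k^*=O(k^{-\alpha})$ for some $0<\alpha<1$, then $\Delta=O(N^{-\alpha})$. The two inequalities also make the panel informative when neither model wins unanimously.

The proof goes through the *shattering radius*
$$b_n=\sup_{\theta_1,\dots,\theta_n}\ \inf_{\|a\|_1=1}\ \sup_{P,Q\in\mathcal C}\ \sum_{i=1}^n a_i\bigl(V_{\theta_i}(Q)-V_{\theta_i}(P)\bigr),$$
which is nonincreasing in $n$.

**Proposition 3.5 (Lower bound).** *We have $\varepsilon_0^*\ge b_1$, and $\varepsilon_k^*\ge b_{3k+2}/6$ for all $k\ge0$.*

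*Proof sketch.* We construct a sphere of models whose antipodal points differ on many tasks. Any $k$ metrics tie on some antipodal pair. The full proof is in Appendix B.2. ∎

**Proposition 3.6 (Upper bound).** *Let $1\le n_0\le N$ and*
$$\delta=\frac CN\Bigl(\sum_{n\le n_0}b_n\ell_n+\log\frac2\beta\Bigr).$$
*With probability at least $1-\beta$, for all $P,Q$, all $\Gamma\ge1$ and all priors $\pi'\le\Gamma\pi$,*
$$S_{\pi'}(P,Q)\le8b_{n_0}+\Gamma\bigl(32\,S_{\hat\pi}(P,Q)+\delta\bigr),$$
$$S_{\hat\pi}(P,Q)\le8b_{n_0}+32\,S_\pi(P,Q)+\delta .$$

*Proof sketch.* We prove a margin bound at each dyadic level of the shortfall and sum over levels. The full proof is in Appendix B.3. ∎

*Proof of Theorem 3.4.* Apply Proposition 3.6 with $n_0=N$ and $\Gamma=1$, noting that $b_N\le N^{-1}\sum_{n\le N}b_n\ell_n$. Proposition 3.5 gives $b_n\le6\varepsilon_k^*$ for $k=\max\{0,\lfloor(n-2)/3\rfloor\}$. Each $k$ arises from at most four values of $n$, all at least $k+1$. ∎

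## 4 Panel sizes in classification

A model is now a distribution of $(f,y)$, where $y\in[K]$ and $f$ lies in the probability simplex. It is *calibrated* if $\Pr(y=j\mid f)=f_j$ for all $j$. The class $\mathcal C$ consists of all models, or all calibrated models, with a given label distribution.

A task lists finitely many payoff vectors in $[0,1]^K$, one per action. The user takes the first action maximizing expected payoff under $f$. Writing $u_\theta(f)$ for its payoff vector, we have $U_\theta(f,y)=u_\theta(f)_y$. For calibrated models,
$$V_\theta(P)=\mathbb E_P\,\phi_\theta(f),\qquad\phi_\theta(f)=\langle u_\theta(f),f\rangle .$$
The function $\phi_\theta$ is convex and $1$-Lipschitz in $\ell_1$.

### 4.1 A correctly specified prior

Let $N^*(\varepsilon)$ be the least $N$ such that every label distribution and every prior admit an $\varepsilon$-aligned panel of $N$ metrics.

**Theorem 4.1 (Optimal panel size).** *Let $\varepsilon\le c$.*

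**(a)** *For calibrated models, all tasks, and $K\ge5$,*
$$N^*(\varepsilon)\le CK\varepsilon^{-2(K-1)/(K+2)}.$$
*For $K=2$, a PWU panel gives $N^*(\varepsilon)\le C\varepsilon^{-1/2}$. Conversely, $N^*(\varepsilon)\ge c_K\,\varepsilon^{-2(K-1)/(K+2)}$ for every $K\ge2$, and $N^*(\varepsilon)\ge cK/\varepsilon^2$ whenever $K\ge C\log(1/\varepsilon)$.*

**(b)** *For arbitrary models and tasks with at most $m\ge2$ actions,*
$$N^*(\varepsilon)\le CK\log m/\varepsilon^2 .$$
*Conversely, $N^*(\varepsilon)\ge cK\log m/\varepsilon^2$ if $K\ge3$ and $m\ge\varepsilon^{-5}$.*

*A sampled panel attains each displayed bound with probability at least $0.99$.*

Thus **calibration makes the panel size independent of the number of actions**. Without calibration, no such bound exists even for three classes. The upper bounds rest on the following estimate.

**Lemma 4.2 (Shattering radii).** *In setting (a), for all $K\ge2$,*
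$$b_n\le C\sqrt K\,n^{-\alpha_K},\qquad\alpha_K=\frac12+\frac3{2(K-1)} .$$
*In setting (b), $b_n\le C\sqrt{K\log m/n}$.*

*Proof sketch.* Given $n$ tasks, we partition the simplex using their average Bayes act. Within a cell of scale $h$, acting on the wrong prediction costs each task at most $h$, and costs at most $h^2$ on average. These regrets have root mean square at most $h^{3/2}$, and a partial coloring cancels everything else. The full proofs of the lemma and of Theorem 4.1 are in Appendices B.4 and B.5. ∎

### 4.2 A misspecified prior

Call a metric *monotone* if $M(P)\le M(Q)$ whenever $V_\theta(P)\ge V_\theta(Q)$ for all tasks. On calibrated models, this means that discarding information is never rewarded. It holds for proper scoring rules, accuracy and top-$k$ utilities, and trivially for calibration errors.

**Theorem 4.3 (Cost of misspecification).** *Consider calibrated models and all tasks. Let $\varepsilon\le c$ and $\Gamma\ge1$.*

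**(a)** *For every prior, a sampled panel of size at most $C\,\Gamma\log^2(2\Gamma)\,K/\varepsilon^2$ is $(\varepsilon,\Gamma)$-aligned with probability at least $0.99$.*

**(b)** *If $K\ge C\log(1/\varepsilon)$ and $\Gamma\le\exp(e^{cK})$, there are a label distribution and a prior for which every $(\varepsilon,\Gamma)$-aligned panel of monotone metrics has size at least $c\,\Gamma K/\varepsilon^2$.*

*Proof sketch.* For (b), we construct $\lfloor\Gamma\rfloor$ groups of users. Each group needs $cK/\varepsilon^2$ metrics, and no monotone metric can serve two groups. The full proof is in Appendix B.6. ∎

**Corollary 4.4 (Evaluation without a prior).** *Fix $\varepsilon\le c$. Suppose a unanimous win must imply $V_\theta(P)\ge V_\theta(Q)-\varepsilon$ for every task and all calibrated models. As $K\to\infty$, the number of monotone metrics needed under the worst label distribution is $\exp\exp\Theta(K)$.*

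*Proof.* Such a panel is $(\varepsilon,\Gamma)$-aligned for every prior and every $\Gamma$, so Theorem 4.3(b) gives the lower bound. For the upper bound, report the tasks in an $\varepsilon/2$-net of $\{\phi_\theta\}$ in the supremum norm. These functions are bounded and $1$-Lipschitz, so there is such a net of size $\exp((C/\varepsilon)^K)$. ∎

**Remark 4.5 (Top-$k$ selection).** Theorem 4.3(a) also lets separable metrics certify non-separable decisions. With rewards $u\in[0,1]^K$, selecting the best fraction $\kappa$ of a population yields, per candidate,
$$W(P)=\min_{\tau\in[0,1]}\bigl\{\kappa\tau+\mathbb E_P(\langle u,f\rangle-\tau)_+\bigr\}.$$
Let $\Gamma=\lceil1/\varepsilon\rceil$, and round the minimizer for $P$ to a point $\tau_P\in\{1/\Gamma,\dots,1\}$. Then $W(Q)-W(P)$ is at most $\varepsilon$ plus the value difference on the task with payoff vectors $u$ and $\tau_P\mathbf1$.

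Given any prior on $(u,\kappa)$, let $\pi$ draw this task with a uniform grid point in place of $\tau_P$. The task with $\tau_P$ has law at most $\Gamma\pi$. Hence $O(K\varepsilon^{-3}\log^2(1/\varepsilon))$ two-action tasks bound the top-$k$ shortfall of a unanimous winner by $2\varepsilon$.

## 5 Conclusion

A benchmark can protect a whole population of unknown users with a number of metrics linear in the number of classes. It suffices to state a prior, sample tasks from it, and report each task separately. In the regimes of Table 1, other metrics cannot do substantially better. The prior is essential, since the guarantee costs doubly exponentially many metrics without one.

## A Scope of the paper

The upper bounds hold for every prior. The lower bounds concern the worst prior and the worst pair of models, so particular applications may need fewer metrics. All values are population values. If the reported utilities have error at most $\eta$, then $S_{\hat\pi}$ changes by at most $2\eta$.

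Some gaps remain:

- For calibrated models with $K\in\{3,4\}$, our upper bound is $C\varepsilon^{-1}\log^3(1/\varepsilon)$. This is tight up to logarithms for $K=4$. For $K=3$, our lower bound is only $c\,\varepsilon^{-4/5}$.
- We do not know whether the factor $\log^2(2\Gamma)$ is needed.
- We do not claim that Theorem 4.1(b) is tight for small $m$ or for $K=2$.

## B Omitted proofs

### B.1 Results used

**Borsuk–Ulam theorem and Gale's lemma [10].** Every continuous map $\mathbb S^k\to\mathbb R^k$ takes equal values at some antipodal pair. There are $3k+2$ points on $\mathbb S^k$ such that every open hemisphere contains at least $k+1$ of them.

**Partial coloring [16].** Let $v_j\in\mathbb R^n$ and $c_j\ge0$ be finitely many vectors and thresholds with $\sum_je^{-c_j^2/16}\le n/16$. Then some $x\in[-1,1]^n$ satisfies $|\langle x,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$, and $|x_i|\ge1/2$ for at least $n/2$ indices.

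**Haussler's bound [17].** For $0<\delta\le1$, a set of binary vectors with VC dimension at most $K$ contains a $\delta$-net in normalized Hamming distance of size at most $e(K+1)(2e/\delta)^K$.

**Dvoretzky–Milman theorem [18].** Let a norm on $\mathbb R^n$ satisfy $\|a\|\le b\|a\|_2$, and let $\mu$ be the expected norm of a standard Gaussian vector. Then $\|a\|\ge c\mu\|a\|_2/\sqrt n$ on some subspace of dimension $\lfloor c(\mu/b)^2\rfloor$.

### B.2 Proof of Proposition 3.5

**Lemma B.1.** *Let $n=3k+2$ and $t>0$. Suppose tasks $\theta_1,\dots,\theta_n$ satisfy*
$$\sup_{P,Q\in\mathcal C}\sum_ia_i\bigl(V_{\theta_i}(Q)-V_{\theta_i}(P)\bigr)>t\|a\|_1\qquad\text{for all }a\ne0 .$$
*Then there are mixtures $R_x$, $x\in\mathbb S^k$, of finitely many fixed models, with positive weights continuous in $x$, such that for every $x$,*
$$V_{\theta_i}(R_x)-V_{\theta_i}(R_{-x})\ge t/2\quad\text{for at least }n/3\text{ indices }i .$$

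*Proof.* Write $V=(V_{\theta_i})_i$. The set $\{V(Q)-V(P)\}$ is convex. By separation and compactness, its closure contains $[-t',t']^n$ for some $t'>t$. The set itself therefore contains $[-t,t]^n$.

For $\sigma\in\{\pm1\}^n$, choose $P^\sigma,Q^\sigma$ with $V(Q^\sigma)-V(P^\sigma)=t\sigma$. Put $R^\sigma=\frac12(Q^\sigma+P^{-\sigma})$. Then $V(R^\sigma)-V(R^{-\sigma})=t\sigma$.

Let $v_1,\dots,v_n$ be the points from Gale's lemma. By compactness, there is $\eta>0$ such that each $x$ has $\langle v_i,x\rangle\ge\eta$ for at least $k+1$ indices. Let $z_i(x)$ be $\langle v_i,x\rangle/(2\eta)$ clipped to $[-\frac12,\frac12]$, and define
$$R_x=\sum_\sigma\Bigl(\prod_i\frac{1+\sigma_iz_i(x)}2\Bigr)R^\sigma .$$
Since $z$ is odd, $V(R_x)-V(R_{-x})=t\,z(x)$. ∎

For $0<t<b_{3k+2}$, choose tasks as in the lemma and let $\pi$ be uniform on them. By Borsuk–Ulam, any $k$ metrics tie on some pair $R_{-x},R_x$. This pair has $S_\pi(R_{-x},R_x)\ge t/6$. Finally, $\varepsilon_0^*\ge b_1$ follows by taking Dirac priors. ∎

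### B.3 Proof of Proposition 3.6

Let $\mathcal G$ be the set of functions $\theta\mapsto V_\theta(Q)-V_\theta(P)$. It is convex and symmetric. Fix $t>2b_{n_0}$, and set
$$D=\#\{n:b_n\ge t/2\}<n_0,\qquad L(t)=\sum_{n\le D}\ell_n .$$

*Step 1: Counting patterns.* Fix a list of $2N$ tasks. Each $g\in\mathcal G$ labels a position $1$ if $g>2t$ and $0$ if $g\le t$, and leaves it unlabeled otherwise.

Suppose $n$ positions are shattered, with $g_\sigma$ realizing the sign pattern $\sigma$. Then $(g_\sigma-g_{-\sigma})/2\in\mathcal G$ has sign $\sigma$ and magnitude above $t/2$ on these positions. Hence $b_n\ge t/2$, so $n\le D$.

We now complete the partial labelings as in [8]. For a class $\mathcal F$ of partial labelings, let $s(\mathcal F)$ count its shattered sets, including the empty set if $\mathcal F\neq\emptyset$. Let $\mathcal F_{i,e}$ be the subclass with label $e$ at position $i$. Then
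$$s(\mathcal F)\ge s(\mathcal F_{i,0})+s(\mathcal F_{i,1}),$$
because a set shattered by both subclasses remains shattered by $\mathcal F$ after adding $i$.

Given a labeling, scan the positions in order, starting from the full class. At position $i$, guess the label whose subclass has larger $s$, with a fixed tie rule. If the labeling contradicts the guess, record $i$, correct the guess, and pass to the corresponding subclass.

Each record at least halves $s$, which stays positive. For $D\ge1$, there are thus at most $B=D\log_2(2eN/D)$ records. The records determine the completed labeling. Counting subsets of $[2N]$ of size at most $B$ gives at most $\exp(2D\ell_D)$ completions. For $D=0$ there is only one.

We obtain a family $\mathcal H$ of at most $e^{2L(t)}$ sets of positions such that each $g$ has an $A\in\mathcal H$ with
$$\{g>2t\}\subseteq A\subseteq\{g>t\}.$$

*Step 2: One level.* Let $\tau\ge4$. We claim that, with probability at least $1-4e^{2L(t)-\tau/6}$, every $g\in\mathcal G$ satisfies
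$$\pi(g>2t)\le8\hat\pi(g>t)+\frac{2\tau}N,\qquad\hat\pi(g>2t)\le8\pi(g>t)+\frac{2\tau}N.\tag{1}$$

Draw a second independent sample of size $N$. Suppose $g$ violates the first inequality. Then $N\pi(g>2t)\ge8$, so by Chebyshev's inequality the second sample has at least $N\pi(g>2t)/2$ points with $g>2t$, with probability at least $1/2$. If $g$ violates the second inequality, Markov's inequality gives at most $2N\pi(g>t)$ points with $g>t$ in the second sample, with probability at least $1/2$.

In either case, some $A\in\mathcal H$ has $X$ positions in one sample and $Y$ in the other, with $X>4Y+\tau$. This forces $|A|>\tau$ and $X-Y\ge\frac35|A|$.

Condition on the $N$ pairs of sampled tasks and swap each pair at random. Then $X-Y$ is a sum of at most $|A|$ independent signs. By Hoeffding's inequality, the event has probability at most $e^{-9|A|/50}\le e^{-\tau/6}$. A union bound over $\mathcal H$ and the two cases proves the claim.

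*Step 3: Summing levels.* Let $t_k=2^{-k}$ for $k\ge2$. Apply (1) at every level $t_k>2b_{n_0}$, with $\tau_k=12L(t_k)+6\log(2^{k+2}/\beta)$. The total failure probability is at most $\beta$. Every probability measure $\nu$ satisfies
$$\int g_+\,\mathrm d\nu\le\sum_k2t_k\,\nu(g>2t_k),\qquad\sum_kt_k\,\nu(g>t_k)\le2\int g_+\,\mathrm d\nu .$$
The levels $t_k\le2b_{n_0}$ contribute at most $8b_{n_0}$ to the first sum. On the remaining levels, use $\pi'\le\Gamma\pi$ and (1). Over those levels,
$$\sum_kt_kL(t_k)\le\sum_{n\le n_0}\ell_n\sum_{k:\,t_k\le2b_n}t_k\le4\sum_{n\le n_0}b_n\ell_n .$$
Both inequalities of the proposition follow. ∎

### B.4 Proof of Lemma 4.2

Write $|v|_n=\|v\|_2/\sqrt n$ for $v\in\mathbb R^n$.

**Lemma B.2.** *Let $E\subseteq\mathbb R^n$ be a subspace with $\dim E\le n/32$, and let $L\ge1$. Suppose $T\subseteq\{v:|v|_n\le\rho\}$ is covered, for each $k\ge1$, by at most $ne^{Lk}$ balls of $|\cdot|_n$-radius $2^{-k}\rho$. Then some $a\perp E$ with $\|a\|_1=1$ satisfies*
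$$\sup_{v\in T}|\langle a,v\rangle|\le C\rho\sqrt{L/n}.$$

*Proof.* Discard balls that miss $T$, and take the origin as the only center at level $0$. Link each center at level $k$ to a center at level $k-1$ within distance $3\cdot2^{-k}\rho$. Stop at a level $k_0$ with $2^{k_0}\ge\sqrt n$.

Apply partial coloring with threshold $0$ for a basis of $E$ and threshold $4\sqrt{(L+4)k}$ for the links at level $k$. The hypothesis holds because $n/32+n\sum_{k\ge1}e^{-4k}\le n/16$. We obtain $x\perp E$ with $\|x\|_1\ge n/4$ and, for $v\in T$,
$$|\langle x,v\rangle|\le\sum_{k\le k_0}12\sqrt{(L+4)k}\;2^{-k}\rho\sqrt n+n2^{-k_0}\rho\le C\rho\sqrt{Ln}.$$
Take $a=x/\|x\|_1$. ∎

**Calibrated models.** Fix $n$ tasks, abbreviate $u_i=u_{\theta_i}$, and let $d=K-1$. Define vectors in $\mathbb R^n$ by
$$\Phi(p)_i=\langle u_i(p),p\rangle,\qquad\operatorname{reg}(p,q)_i=\langle u_i(p)-u_i(q),p\rangle\ge0 .$$
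It suffices to find $a$ with $\|a\|_1=1$ and $\sup_p|\langle a,\Phi(p)\rangle|\le C\sqrt K\,n^{-\alpha_K}$. Note that
$$\operatorname{reg}(p,q)_i+\operatorname{reg}(q,p)_i=\langle u_i(p)-u_i(q),p-q\rangle\le\|p-q\|_1.\tag{2}$$

*Step 1: A partition adapted to the tasks.* We use a version of Minty's parametrization [19],
$$z(p)=Kp+\frac1n\sum_iu_i(p).$$
For $h\in\{1,\frac12,\frac14,\dots\}$, partition the simplex according to the integers $\lfloor(z_y(p)-z_K(p))/h\rfloor$, $y<K$. These partitions are nested.

The vector $z(p)$ is nonnegative with coordinate sum at most $2K$. Its integer part therefore takes at most $\binom{3K}K\le8^K$ values. Each value permits at most $2^d$ cells at scale $1$. So there are at most $16^Kh^{-d}$ cells at scale $h$.

Let $p,q$ share a cell. Since $p-q$ sums to zero, (2) gives
$$K\|p-q\|_2^2+\frac1n\sum_i\operatorname{reg}(p,q)_i\le\langle z(p)-z(q),p-q\rangle\le h\|p-q\|_1 .$$
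As $\|p-q\|_1^2\le K\|p-q\|_2^2$, it follows that $\|p-q\|_1\le h$. The regrets are thus at most $h$ each and at most $h^2$ on average, so
$$|\operatorname{reg}(p,q)|_n\le h^{3/2}.\tag{3}$$

*Step 2: Large $n$.* Put $n_K=32K\,16^K$, and note that $n_K^{1/d}\le C$. Suppose $n\ge n_K$. Let $h$ be the smallest dyadic number at least $(n_K/n)^{1/d}$. Then $h\le\min\{1,Cn^{-1/d}\}$, and there are at most $n/(32K)$ cells.

Choose a representative in each cell, and let $q_p$ be the one in the cell of $p$. Let $E$ be spanned by the vectors $(u_i(q)_y)_{i\le n}$, over all representatives $q$ and labels $y$. Then $\dim E\le n/32$ and $\Phi(p)-\operatorname{reg}(p,q_p)\in E$.

Set $T=\{\operatorname{reg}(p,q_p)\}_p$ and $\rho=h^{3/2}$. To cover $T$, consider a cell at scale $2^{-k-1}h$. Fix a point $q'$ in it, and let $q=q_{q'}$. For $p$ in this finer cell,
$$\operatorname{reg}(p,q)=\operatorname{reg}(p,q')+\bigl(\langle u_i(q')-u_i(q),p\rangle\bigr)_i .$$
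By (3), the first term has norm at most $2^{-k-1}\rho$. The second has norm at most $2\rho$ and lies in a fixed subspace of dimension at most $K$. Its possible values are covered by $(1+2^{k+3})^K$ balls of radius $2^{-k-1}\rho$.

There are at most $n2^{(k+1)d}$ finer cells. Hence $T$ is covered by $n2^{7kK}\le ne^{5kK}$ balls of radius $2^{-k}\rho$. Lemma B.2 gives the bound $Ch^{3/2}\sqrt{K/n}\le C\sqrt K\,n^{-\alpha_K}$.

*Step 3: Small $n$.* If $n<n_K$, take $E=\{0\}$, $\rho=1$, and let $T$ be the image of $\Phi$. The Lipschitz property gives covers of size $(1+2^{k+1})^K$. Lemma B.2 yields $C\sqrt{K/n}$, which suffices because $n^{1/d}\le C$.

**Arbitrary models.** The Bayes acts of $n$ tasks are determined by $nm^2$ comparisons of the form $\mathbf 1\{\langle w,f\rangle>0\}$. As $f$ varies, these binary vectors have VC dimension at most $K$.

Apply Haussler's bound with $\delta=4^{-k}/m^2$. Predictions whose comparison vectors are $\delta$-close lead to different acts on at most $n4^{-k}$ tasks. Thus $T=\{(U_{\theta_i}(f,y))_i\}_{f,y}$ is covered by
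$$eK(K+1)(2em^24^k)^K\le e^{CkK\log m}$$
balls of radius $2^{-k}$. Lemma B.2 with $E=\{0\}$ and $\rho=1$ finishes the proof. ∎

### B.5 Proof of Theorem 4.1

**Upper bounds by sampling.** For $0<\alpha\le7/8$,
$$\frac1N\sum_{n\le N}n^{-\alpha}\ell_n\le N^{-\alpha}\int_0^1x^{-\alpha}\log^2(2e/x)\,\mathrm dx\le CN^{-\alpha}.$$
Use Proposition 3.6 with $n_0=N$, $\Gamma=1$ and $\beta=0.01$, together with Lemma 4.2. In setting (b), the panel is $C\sqrt{K\log m/N}$-aligned. In setting (a) with $K\ge5$, we have $\alpha_K\le7/8$, so it is $C\sqrt K\,N^{-\alpha_K}$-aligned. Solving for $N$ gives the displayed bounds, since $1/\alpha_K=2(K-1)/(K+2)\le2$. For $K\in\{3,4\}$, the same sum gives $C\log^3(2N)/N$.

**Upper bound for two classes.** Let $p$ denote the predicted probability of class 1. Up to an affine function,
$$\phi_\theta(p)=\int_{(0,1)}(p-\tau)_+\,\nu_\theta(\mathrm d\tau),$$
where $\nu_\theta$ has mass at most $2$ [3]. Put $\nu=\int\nu_\theta\,\pi(\mathrm d\theta)$ and
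$$G(\tau)=\mathbb E_Q(p-\tau)_+-\mathbb E_P(p-\tau)_+ .$$
The label distributions agree, so $G(0)=G(1)=0$ and $S_\pi(P,Q)\le\int G_+\,\mathrm d\nu$.

Choose at most $2n$ thresholds so that each complementary open interval $I$ has $|I|\le1/n$ and $\nu(I)\le2/n$. For each threshold $\tau$, report the task with $\phi(p)=\max\{p,\tau\}$. If $P$ wins unanimously, then $G\le0$ at all endpoints.

On $I$, the $Q$-term lies below its chord. The $P$-term lies below its chord by at most $|I|\,P(p\in I)$. Hence $G\le|I|\,P(p\in I)$ on $I$. Summing gives $S_\pi(P,Q)\le2/n^2$.

Two of the lower bounds use the following fact. Sharper forms are known [20].

**Lemma B.3.** *For integers $r,s\ge1$ and $J=s^2\,44^r$, there are $\xi^1,\dots,\xi^J\in\{\pm1\}^{rs}$ such that*
$$\max_j\langle\xi^j,a\rangle\ge\frac{\|a\|_1}{2\sqrt s}\qquad\text{for all }a\in\mathbb R^{rs}.$$

*Proof.* Let $n=rs$, and split the coordinates into $r$ blocks of length $s$. Take $\xi$ uniformly random. On a block $B$, the Paley–Zygmund inequality and symmetry give
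$$\langle\xi_B,a_B\rangle\ge\tfrac12\|a_B\|_2\ge\|a_B\|_1/(2\sqrt s)$$
with probability at least $3/32>1/11$. So each halfspace $\{\xi:\langle\xi,a\rangle\ge\|a\|_1/(2\sqrt s)\}$ has probability at least $11^{-r}$.

By Sauer's lemma, halfspaces cut out at most $2^{(n+1)^2}$ subsets of the cube. Since $J\ge(n+1)^2\,11^r$, a sample of $J$ vectors misses a given halfspace of this kind with probability at most $e^{-(n+1)^2}$. A union bound concludes. ∎

From now on, $s=\lfloor(1000\varepsilon)^{-2}\rfloor$.

**Lower bound for arbitrary models.** Take $r=\lfloor\log_{44}(m/s^2)\rfloor$. Then $J\le m$, and $m\ge\varepsilon^{-5}$ implies $r\ge c\log m$. Let labels be uniform. Put $G=\lfloor K/3\rfloor$ and $Y_0=\{2G+1,\dots,K\}$.

For $\gamma\in[G]$ and $i\in[rs]$, task $(\gamma,i)$ has actions $j\in[J]$. Action $j$ pays

- $1-(1-j/J)^2$ on label $2\gamma-1$,
- $1-(j/J)^2$ on label $2\gamma$,
- $(1+\xi_i^j)/2$ on labels in $Y_0$, and $0$ on all other labels.

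For $l\in[J]^G$, let $f^l$ put mass $l_\gamma/(JG)$ on label $2\gamma-1$ and $(1-l_\gamma/J)/G$ on label $2\gamma$, for each $\gamma$. The unique Bayes act in task $(\gamma,i)$ is $l_\gamma$. This remains true after a small perturbation giving $f^l$ full support.

Let $P_l$ predict $f^l$ when $y\in Y_0$, and the uniform distribution otherwise. Then
$$V_{(\gamma,i)}(P_l)=\text{const}_{\gamma,i}+\frac{|Y_0|}{2K}\,\xi_i^{l_\gamma},\qquad\frac{|Y_0|}{2K}\ge\frac16 .$$
The indices $l_\gamma$ can be chosen separately, so Lemma B.3 gives $b_{Grs}\ge1/(6\sqrt s)$. By Proposition 3.5, $\varepsilon_k^*>\varepsilon$ whenever $3k+2\le Grs$. Hence $N^*(\varepsilon)\ge cK\log m/\varepsilon^2$.

**Lower bound for many classes.** By giving one label probability zero if needed, assume that $K$ is even and the labels are uniform.

Draw $\Lambda=\lfloor e^{K/32}\rfloor$ vectors $v_l=(w_l,-w_l)$ with $w_l$ uniform in $\{\pm1\}^{K/2}$. By Hoeffding's inequality, some outcome has $|\langle v_l,v_{l'}\rangle|\le K/2$ for all $l\ne l'$. Let $H_l$ be the calibrated model that observes the sign $v_l(y)$. It predicts $(\mathbf1\pm v_l)/K$.

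For $I\subseteq[\Lambda]$, task $\theta_I$ has one action that always pays $3/4$, and actions $(\mathbf1\pm v_l)/2$ for $l\in I$. Under a prediction of $H_l$, the matching action has expected payoff $1$. Actions with another index have expected payoff at most $3/4$. Therefore
$$V_{\theta_I}(H_l)=\tfrac34+\tfrac14\mathbf1\{l\in I\}.\tag{4}$$

Take $r=\lfloor K/400\rfloor$. For $K\ge C\log(1/\varepsilon)$, we have $J\le e^{K/50}\le\Lambda/2$. With $I_i=\{l\in[J]:\xi_i^l=1\}$, equation (4) and Lemma B.3 give
$$\max_{l,l'\in[J]}\sum_ia_i\bigl(V_{\theta_{I_i}}(H_l)-V_{\theta_{I_i}}(H_{l'})\bigr)\ge\frac{\|a\|_1}{8\sqrt s}.\tag{5}$$
So $b_{rs}\ge1/(8\sqrt s)$, and Proposition 3.5 yields $N^*(\varepsilon)\ge cK/\varepsilon^2$.

**Lower bound for fixed $K$.** In this part, constants may depend on $d=K-1$. We identify a prediction with its first $d$ coordinates $x$, so $\|x\|_2\le1$.

Let $\pi$ be uniform on $(w,\tau)\in\mathbb S^{d-1}\times[-1,1]$. The corresponding task has two actions, with expected payoffs $\frac12$ and $\frac12+\frac14(\langle w,x\rangle-\tau)$.

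*Step 1: Perturbations.* Fix a nonzero smooth function $\eta$ supported in the unit ball. Let $\psi=\mathcal L^d\eta$, where $\mathcal L$ is the Laplacian. Then $\psi$ is nonzero and orthogonal to affine functions.

Fix a cube inside the simplex, centered at the uniform prediction $x_0$. Place $n\asymp h^{-d}$ points $x_i$ on a grid of spacing $2h$, so that their balls of radius $h$ lie in the cube. Define
$$\psi_i(x)=h^{-d}\psi\Bigl(\frac{x-x_i}h\Bigr),\qquad\lambda_a=\sum_ia_i\psi_i,$$
$$Ta(w,\tau)=\int(\langle w,x\rangle-\tau)_+\,\lambda_a(x)\,\mathrm dx .$$
The function $Ta$ vanishes for $|\tau|\ge1$, and its second derivative in $\tau$ is the Radon transform of $\lambda_a$. The Fourier slice theorem and Plancherel's identity give
$$\|Ta\|_{L_2(\pi)}^2=c_d\int|\hat\lambda_a(\zeta)|^2\,\|\zeta\|_2^{-d-3}\,\mathrm d\zeta.\tag{6}$$

Write $\lambda_a=h^{2d}\mathcal L^dF_a$, where $F_a$ is defined like $\lambda_a$ with $\eta$ in place of $\psi$. By disjointness of supports, both functions have squared $L_2$ norm at most $Ch^{-d}\|a\|_2^2$.

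For $\|\zeta\|_2\ge1/h$, the integrand in (6) is at most $h^{d+3}|\hat\lambda_a|^2$. For $\|\zeta\|_2\le1/h$, it is at most $h^{d+3}|\hat F_a|^2$, because $4d\ge d+3$. Hence
$$\|Ta\|_{L_1(\pi)}\le\|Ta\|_{L_2(\pi)}\le Ch^{3/2}\|a\|_2 .$$

*Step 2: A large subspace.* Scaling in (6) gives $\|Te_i\|_{L_2(\pi)}^2=ch^3$. Moreover, $|Te_i|\le Ch$, and $Te_i$ vanishes unless $|\langle w,x_i\rangle-\tau|\le h$. At most $Ch^{1-d}$ grid points lie in such a slab.

Thus $\sigma^2=\sum_i(Te_i)^2$ satisfies $\sigma^2\le Cnh^3$ and $\int\sigma^2\,\mathrm d\pi\ge cnh^3$. It follows that $\int\sigma\,\mathrm d\pi\ge c\sqrt n\,h^{3/2}$.

For a standard Gaussian $a$, the mean of $\|Ta\|_{L_1(\pi)}$ is $\sqrt{2/\pi}\int\sigma\,\mathrm d\pi$. By (6), $a\mapsto\|Ta\|_{L_1(\pi)}$ is a norm. The Dvoretzky–Milman theorem provides a subspace $F$ of dimension at least $\lfloor cn\rfloor$ on which
$$\|Ta\|_{L_1(\pi)}\ge ch^{3/2}\|a\|_2 .$$

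*Step 3: Models.* The densities $(|\psi_i|\pm\psi_i)/\|\psi\|_1$ have a common mean $\bar x_i$. Let $P_i^\pm$ be the calibrated model that draws its prediction from the respective density with probability $\frac12$, and otherwise predicts $2x_0-\bar x_i$. Its labels are uniform.

For $a\in F$ with $\|a\|_2=n^{-1/2}$, we have $\|a\|_1\le1$. Let $P_a$ be the mixture that gives $P_i^\pm$ the positive weight
$$\frac{(\pm a_i)_+}2+\frac{1-\|a\|_1/2}{2n}.$$
Then $V(P_a)-V(P_{-a})=Ta/(8\|\psi\|_1)$.

If $N<\dim F$, any $N$ metrics tie on some pair $P_a,P_{-a}$ by Borsuk–Ulam. The two shortfalls of this pair sum to at least $ch^{3/2}n^{-1/2}\ge cn^{-\alpha_K}$. Choosing $n\asymp N$ gives $\varepsilon_N^*\ge cN^{-\alpha_K}$, which is the claimed bound. ∎

### B.6 Proof of Theorem 4.3

**(a)** Lemma 4.2 gives $b_n\le C\sqrt{K/n}$. Take $n_0=\lceil C_1K/\varepsilon^2\rceil$, $\lambda=\lceil\Gamma\log^2(2e\Gamma)\rceil$ and $N=\lambda n_0$. Then
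$$\frac\Gamma N\sum_{n\le n_0}b_n\ell_n\le C\,\frac{\Gamma\log^2(2e\lambda)}\lambda\sqrt{\frac K{n_0}}\le C\sqrt{\frac K{n_0}} .$$
Proposition 3.6 with $\beta=0.01$ proves the claim when $C_1$ is a large enough constant.

**(b)** We reuse the construction for many classes in Appendix B.5. Write $P\succeq Q$ if $P$ is at least as valuable as $Q$ on every task.

*Step 1: Ingredients.* Let $k=\lfloor(rs-2)/3\rfloor$ and $t=1/(9\sqrt s)$. By (5), Lemma B.1 applies to the tasks $\theta_{I_1},\dots,\theta_{I_{3k+2}}$ and the class of mixtures of $H_1,\dots,H_J$. Let $R_x$ be the resulting family.

Choose a set $A\subseteq[\Lambda]\setminus[J]$ of size $2q$, with $q=\lfloor\Lambda/4\rfloor$, and split it into $q$ pairs. Form $B=\lfloor\Gamma\rfloor$ sets $F_b$, each by picking one element from every pair at random. If $B\le e^{q/36}$, Hoeffding's inequality gives an outcome with
$$|F_b\setminus F_{b'}|\ge q/3\qquad\text{for all }b\ne b'.$$
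This covers all $\Gamma\le\exp(e^{cK})$.

Let $H(F)$ be the uniform mixture of the models $H_l$, $l\in F$. Let $O$ predict the label perfectly, and let $Z$ always predict the label distribution. Define
$$P_{b,x}=\tfrac37O+\tfrac37H(A\setminus F_b)+\tfrac17R_{-x},$$
$$Q_{b,x}=\tfrac37Z+\tfrac37H(F_b)+\tfrac17R_x .$$

*Step 2: Dominance.* Suppose a $P$-model and a $Q$-model share a component $W$ of weight $1/7$ among their $H_l$ terms. They can then be written as
$$\tfrac17W+\tfrac37O+\tfrac37P'\qquad\text{and}\qquad\tfrac17W+\tfrac37Q'+\tfrac37Z,$$
with $P'$ and $Q'$ calibrated. Perfect information gives $O\succeq Q'$, and Jensen's inequality gives $P'\succeq Z$. So the first model dominates the second.

The models $P_{b,x}$ and $Q_{b,-x}$ share $\frac17R_{-x}$. For $b'\ne b$, the models $P_{b',x'}$ and $Q_{b,x}$ share weight at least $\frac37\cdot\frac13=\frac17$ on the indices in $F_b\setminus F_{b'}$. Hence
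$$P_{b,x}\succeq Q_{b,-x},\qquad P_{b',x'}\succeq Q_{b,x}\quad(b'\ne b).\tag{7}$$

*Step 3: Shortfall.* Let $\pi_b$ be uniform on the tasks $\theta_{F_b\cup I_i}$, $i\le3k+2$. Let $\pi$ be the average of the $\pi_b$, so that $\pi_b\le\Gamma\pi$.

On these tasks, (4) gives value $1$ to $H(F_b)$ and value $3/4$ to $H(A\setminus F_b)$. The model $Z$ has value $3/4$, and $O$ has value at most $1$. The gain of $Q_{b,x}$ over $P_{b,x}$ on task $i$ is therefore at least
$$\tfrac17\bigl(V_{\theta_{I_i}}(R_x)-V_{\theta_{I_i}}(R_{-x})\bigr).$$
By Lemma B.1,
$$S_{\pi_b}(P_{b,x},Q_{b,x})\ge t/42>\varepsilon\qquad\text{for all }b,x.\tag{8}$$

*Step 4: Counting metrics.* Call a monotone metric $M$ *active* for $b$ if $M(Q_{b,x})<M(P_{b,x})$ for some $x$. As in the classical lower bound for order dimension [21], no metric is active for two groups $b\ne b'$. Otherwise (7) would give
$$M(Q_{b,x})<M(P_{b,x})\le M(Q_{b',x'})<M(P_{b',x'})\le M(Q_{b,x}).$$

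Suppose an $(\varepsilon,\Gamma)$-aligned panel has at most $k$ metrics active for some $b$. By Borsuk–Ulam, there is an $x$ at which all of them satisfy $M(Q_{b,x})=M(Q_{b,-x})$. By (7), they then satisfy $M(P_{b,x})\le M(Q_{b,x})$. The inactive metrics satisfy this inequality by definition. So $P_{b,x}$ wins unanimously, contradicting (8).

Each of the $B$ groups thus needs $k+1$ metrics of its own, and the panel has size at least $B(k+1)\ge c\,\Gamma K/\varepsilon^2$. ∎
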